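# An exact tuning threshold for the oracle property of robust network-based penalized regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Zhang, Jiang and Ma (2018) regress many gene expressions on many copy number variations, using partially linear models, the least absolute deviation loss, the minimax concave penalty and an $\ell_1$ network penalty. Their main theorem gives sufficient conditions for the oracle estimator to be a local minimizer. These conditions force the network penalty to be asymptotically negligible. In this article, the network penalty may dominate, and the network may have arbitrary signs, weights and degrees. We construct a deterministic number $c_n^*$ such that the oracle property holds with probability tending to one if $\limsup c_n^*<1$. With errors independent across responses and two-sided sparse eigenvalue bounds, it fails with probability tending to one if $\liminf c_n^*>1$. Both statements need regular error densities near zero, sparsity tunings of larger order than $n^{-1/2}$, and conditions on the design, signals, model size and nearly tied coefficients. No error moments are assumed. Under restricted eigenvalue and stronger growth, tuning and signal conditions, a logarithmic number of linear programs computes the oracle estimator whenever $\limsup c_n^*<1$. The threshold is evaluated for block and cycle networks. In a block example, effects of any order larger than $n^{-1/2}$ are selected exactly.

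**Keywords:** Graph sparsification; Network structure; Oracle property; Partially linear model; Penalization; Robust estimation

## 1. Introduction

Regressing gene expressions (GEs) on copy number variations (CNVs) involves many responses, many correlated covariates and long-tailed errors. For $n$ subjects, $p$ GEs and $k$ CNVs, Wu et al. [18] combine a partially linear model and the least absolute deviation (LAD) loss with two kinds of penalty. The minimax concave penalty (MCP, [19]), with tunings $\lambda_1$ and $\lambda_2$, selects the linear and nonlinear effects. A network penalty, with tuning $\lambda_3$, fuses the coefficients of connected CNVs. Their Theorem 2 states that the oracle estimator is a local minimizer with probability tending to one.

That theorem does not describe what the network contributes. As explained in Section 3.2, its conditions imply $\lambda_3J=o(\lambda_1)$, where $J$ is the largest weighted degree. Other oracle results leave the same question open. For quantile regression without a network, local optimality is established in [12, 17]. The algorithmic result of [3] needs signals of order $\sqrt{s\ln k/n}$ for $s$ nonzero effects, and Tan et al. [15] reach $\sqrt{\ln k/n}$ by smoothing the loss. For least squares with the MCP and a Laplacian penalty, Huang et al. [4] require $\lambda_1$ to exceed the usual noise level $\sqrt{2\ln k/n}$ plus a network bias. Lee et al. [8] treat convex fusion penalties under irrepresentability conditions. Sharpnack et al. [11] bound maxima of independent Gaussian noise over sets with small cuts, with logarithmic losses. We know of no published exact threshold for the oracle property on a general covariate network.

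In this article, we obtain such a threshold. Under the conditions of Section 3.2, the results are as follows.

- Theorem 2 replaces the sufficient condition of [18] by one that is exact, including its constant. The network need not have bounded degrees and may be estimated from the CNV data. The converse part assumes errors independent across GEs and a lower sparse eigenvalue bound.
- Theorem 3 shows, under the additional Condition (C7), that majorize-minimization started at zero reaches the oracle estimator on the successful side of the threshold.
- The network can lower the admissible $\lambda_1$ and signal level below $\sqrt{\ln(kp)/n}$. Example 3 brings both arbitrarily close to order $n^{-1/2}$.

The main difficulty is that optimality must be checked for exponentially many signed sets of CNVs. We use a consequence [6] of the solution to the Kadison–Singer problem [9] to reduce these to connected sets in a graph of degree three, at an arbitrarily small relative cost.

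Section 2 gives the settings. The estimator and the theorems are in Section 3, and examples are in Section 4. All proofs are in the Appendix.

## 2. Data and model settings

All statements are conditional on the CNVs $X_1,\ldots,X_k\in\mathbb R^n$. Let $X_{k+1}$ be the vector of ones, and let $p\le k$. For GE $m$, CNV $m$ is *cis*-acting, the other CNVs are *trans*-acting, and

$$y_i^m=f_m^*(X_{mi})+\sum_{t\le k+1,\ t\ne m}X_{ti}\alpha_t^{m*}+\varepsilon_i^m .\tag{1}$$

Let $B_m(x)\in\mathbb R^L$ be a basis of centered splines, and let $\mathcal D=\{m:f_m^*\neq0\}$. Write $f_m^*(X_{mi})=B_m(X_{mi})^\top\gamma_m^*+r_i^m$, with $\gamma_m^*=0$ for $m\notin\mathcal D$.

We drop the index $m$ when no confusion arises. Each GE has a parameter $\theta=(\alpha,\gamma)\in\mathbb R^P$, where $P=k+L$, and (1) becomes $y=Z\theta^*+r+\varepsilon$. The matrix $Z$ has rows $z_i^\top$ and columns $Z_j$.

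Let $\mathcal C_m$ be the support of $\alpha^{m*}$, and let $s_m=|\mathcal C_m|$. The relevant set $\mathcal S_m$ consists of $\mathcal C_m$ and, if $m\in\mathcal D$, the $L$ spline coordinates. Its complement is the null set $\mathcal N_m$. Put $d=\max(1,\max_m|\mathcal S_m|)$, and write $\|u\|_n=\|u\|_2/\sqrt n$ for $u\in\mathbb R^n$. All dimensions, including $|\mathcal D|$, may grow with $n$.

## 3. Robust network-based penalized estimation

Let $(a_{jt})$ be any symmetric real matrix with zero diagonal. This matrix and the tunings may depend on the CNVs, but not on the errors. For GE $m$, an edge is a pair $e=\{j,t\}$ of *trans*-acting CNVs with $j<t$ and $a_e=a_{jt}\ne0$. Define $D_e\in\mathbb R^P$ by $D_e^\top\theta=\alpha_j-\operatorname{sgn}(a_e)\alpha_t$, and let

$$Q(\theta)=\frac1n\sum_i|y_i-z_i^\top\theta|,\qquad F_0(\theta)=Q(\theta)+\lambda_3\sum_e|a_e|\,|D_e^\top\theta|.$$

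The objective function of [18] is the sum over $m$ of

$$F(\theta)=F_0(\theta)+\sum_j\phi(\alpha_j;\lambda_1,\zeta)+\phi(\|\gamma\|_1;\lambda_2,\zeta),\tag{2}$$

where $\phi(x;\mu,\zeta)=\int_0^{|x|}(\mu-u/\zeta)_+\,du$ is the MCP. An *oracle estimator* $\tilde\theta$ minimizes $F_0$, for each $m$, over vectors supported on $\mathcal S_m$. It need not be unique.

### 3.1. Computation

We consider the majorize-minimization (MM) scheme of [18], which is the local linear approximation of [21], with every subproblem solved exactly. Start at $\theta^{(0)}=0$ and take

$$\theta^{(l+1)}\in\arg\min_\theta\Big\{F_0(\theta)+\sum_jw_j^{(l)}|\theta_j|\Big\}.\tag{3}$$

Here $w_j^{(l)}=(\lambda_1-|\alpha_j^{(l)}|/\zeta)_+$ for linear coordinates and $w_j^{(l)}=(\lambda_2-\|\gamma^{(l)}\|_1/\zeta)_+$ for spline coordinates. Each step is one linear program per GE.

### 3.2. Consistency properties

The following conditions hold for all $m$, with a fixed constant $M\ge1$.

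**(C1)** $|X_{ti}|\le M$, $\|B_m(X_{mi})\|_2^2\le ML$, and $|r_i^m|\le ML^{-\nu}$.

**(C2)** The smallest eigenvalue of $Z_{\mathcal S}^\top Z_{\mathcal S}/n$ is at least $1/M$. For an integer $q=q_n\ge1$, the largest eigenvalue of $Z_I^\top Z_I/n$ is at most $M$ whenever $I\supseteq\mathcal S$ and $|I\setminus\mathcal S|\le q$.

**(C3)** The errors $\varepsilon_1^m,\ldots,\varepsilon_n^m$ are independent, and $\Pr(\varepsilon_i^m\le0)=1/2$. On $[-1/M,1/M]$, $\varepsilon_i^m$ has an $M$-Lipschitz density $g_{i,m}$ with values in $[1/M,M]$.

The bound on $r_i^m$ is the usual spline error for $\nu$-smooth functions [10]. With $q=1$, these are essentially Conditions (C1)–(C3) of [18], without the requirement that $|\mathcal D|$ be fixed.

With $\operatorname{sgn}(0)=0$, define $\tau=\sum_e|a_e|\operatorname{sgn}(D_e^\top\theta^*)D_e$. For a sequence $\kappa_n\to\infty$ and a large constant $C_0$ depending only on $M$, let

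$$\delta_m=C_0\Big\{\sqrt{(|\mathcal S_m|+\ln p+\kappa_n)/n}+L^{-\nu}\mathbf 1(m\in\mathcal D)+\lambda_3\|\tau_{\mathcal S}\|_2\Big\},\qquad\delta=\max_m\delta_m .$$

Call an edge within $\mathcal C_m$ *tied* if $D_e^\top\theta^*=0$. For $I\subseteq\mathcal C_m$, let $\omega(I)$ be the smallest total weight $\sum|a_e|$ of the tied edges crossing a partition of $I$ into two nonempty parts. For $j\in\mathcal C_m$, put

$$\delta_{mj}=\min_{I:\ j\in I\subseteq\mathcal C_m}\Big\{\frac{\delta_m}{\sqrt{|I|}}+\frac{\delta_m^2}{\lambda_3\,\omega(I)}\Big\}.$$

The second term is read as zero for $I=\{j\}$, so that $\delta_{mj}\le\delta_m$.

**Theorem 1.** *Assume (C1)–(C3) and $\sqrt d\,\delta\to0$. For large $n$, with probability at least $1-2e^{-\kappa_n}$, every oracle estimator satisfies $\|\tilde\theta^m-\theta^{m*}\|_2\le\delta_m$ and $|\tilde\alpha_j^m-\alpha_j^{m*}|\le\delta_{mj}$ for all $m$ and all $j\in\mathcal C_m$.*

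The network bias $\lambda_3\|\tau_{\mathcal S}\|_2$ is at most $\lambda_3J\sqrt{s_m}$, where $J=\max_j\sum_t|a_{jt}|$. It vanishes when the true coefficients agree with the network.

We now define the threshold. Let $G=\operatorname{diag}\{g_{i,m}(0)\}$. For $j\in\mathcal N$, let $\Gamma_j\in\mathbb R^P$ be the vector $(Z_{\mathcal S}^\top GZ_{\mathcal S})^{-1}Z_{\mathcal S}^\top GZ_j$ extended by zeros. Set

$$W_j=Z_j-Z\Gamma_j,\qquad h_j=\frac2nW_j^\top Gr-\lambda_3(\tau_j-\Gamma_j^\top\tau).$$

Thus $W=(W_j)_{j\in\mathcal N}$ holds the null covariates adjusted for the relevant ones, and $h$ is the bias of their scores. A related bias appears in [4].

Let $\mu_j=\lambda_1$ for linear coordinates and $\mu_j=\lambda_2$ for spline coordinates, and put $\lambda=\min(\lambda_1,\lambda_2)$. For $v\in\mathbb R^{\mathcal N}$, define

$$\Omega(v)=\sum_{j\in\mathcal N}\mu_j|v_j|+\lambda_3\sum_{e\subseteq\mathcal N}|a_e|\,|D_e^\top v|,\qquad\sigma(v)=\|Wv\|_n .$$

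A *pattern* is a nonzero $v\in\{-1,0,1\}^{\mathcal N}$, and $|v|$ denotes the size of its support. A *packing* is a family of patterns with disjoint supports. For $c>0$, put

$$\pi_m(v;c)=\exp\Big[-\frac{n\{c\,\Omega(v)-h^\top v\}_+^2}{2\sigma(v)^2}\Big],\qquad\Pi(c)=\sum_{m=1}^p\ \max_{\text{packings }\mathcal P}\ \sum_{v\in\mathcal P}\pi_m(v;c),$$

with $0/0=0$. The function $\Pi$ is nonincreasing, and the threshold is

$$c_n^*=\inf\{c>0:\Pi(c)<1\}.\tag{4}$$

Let $K=\max(1,\max_{m,i,j}|W_{ij}|)$ and $\ell=d\ln n+\ln(pP)$. Let $\mathcal E_m$ be the set of nearly tied edges, that is, edges within $\mathcal C_m$ with $|D_e^\top\theta^*|\le2\delta_m$. Three more conditions are used.

**(C4)** $n\lambda^2\to\infty$ and $qn\lambda^2/\ln(pP)\to\infty$.

**(C5)** $|\alpha_j^{m*}|>\zeta\lambda_1+\delta_{mj}$ for $j\in\mathcal C_m$, and $\|\gamma_m^*\|_2>\zeta\lambda_2+\delta_m$ for $m\in\mathcal D$.

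**(C6)** $K\delta^2+\sqrt{K\delta\ell/n}+K\ell/n=o(\lambda)$, and $\max_{m,\,j\in\mathcal N_m}\lambda_3\sum_{e\in\mathcal E_m}|a_e|\,|D_e^\top\Gamma_j|=o(\lambda)$.

The choice $q=\lceil\ln(pP)\rceil$ reduces (C4) to $n\lambda^2\to\infty$. One always has $K=O(\sqrt{L+d})$. For example, take $L\asymp n^{1/5}$, bounded $s_m$, $\delta=O(n^{-2/5})$ and $k$ polynomial in $n$. The first part of (C6) then holds for every $\lambda\ge n^{-1/2}$, whereas [18] needs $\lambda_1\gg n^{-3/10}$ when $\mathcal D\neq\emptyset$. The second part is void without nearly tied edges. It also holds if $\lambda_3J\max_{m,j}\|\Gamma_j\|_1=o(\lambda)$.

**Theorem 2.** *Assume the conditions of Theorem 1 and (C4)–(C6).*

*(a) If $\limsup c_n^*<1$, then with probability tending to one, every oracle estimator is a local minimizer of the objective function and selects exactly the nonzero linear and nonlinear effects.*

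*(b) Suppose in addition that the errors are independent across GEs, and that the lower eigenvalue bound in (C2) holds for all sets $I$ considered there. If $\liminf c_n^*>1$, then with probability tending to one, no oracle estimator is a local minimizer or a fixed point of (3).*

When the bias is negligible, the threshold can be read from an isoperimetric constant. Define

$$\Phi_n=\min_m\ \min_{\text{patterns }v}\frac{\Omega(v)}{\sigma(v)},\qquad\lambda_U=\sqrt{\frac{2\ln(pP)}n}.$$

**Corollary 1.** *Suppose that $\max_m\|h\|_\infty=o(\lambda)$ and $pP\to\infty$. If $\liminf\Phi_n/\lambda_U>1$, then $\limsup c_n^*<1$. Conversely, suppose that there are packings, one for each GE, with $(pP)^{1-o(1)}$ patterns in total, all satisfying $\Omega(v)/\sigma(v)\le(1-\eta)\lambda_U$ for a fixed $\eta>0$. Then $\liminf c_n^*>1$.*

In [18], the role of $\Phi_n$ is played by a quantity $b(\lambda_1,\lambda_3)\le\lambda_1+\lambda_3J$, computed from single CNVs. The error bound there is at least a constant times $\lambda_3J$ and must be $o\{b(\lambda_1,\lambda_3)\}$. This forces $\lambda_3J=o(\lambda_1)$.

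Our conditions are not literally a subset of those printed in [18]. That statement does not require the signals to exceed $\zeta\lambda_1$, and it compares $\ln(kp)$ with $nb(\lambda_1,\lambda_3)$. Example 1 below, with blocks of size one, shows that the comparison must be with $nb(\lambda_1,\lambda_3)^2$.

For the algorithm, let $s=\max(1,\max_ms_m)$ and $\bar s=L\lambda_2^2/\lambda_1^2$.

**(C7)**

1. $\zeta\ge8M^2$ is fixed, $\sqrt s\,\lambda_1=o(\lambda_2)$, $\bar s\lambda_1\to0$, and $\bar s^{3/2}\ln(npP)=o(n\lambda_1)$.
2. $|\alpha_j^{m*}|\ge2\zeta\lambda_1+\delta_{mj}$ for $j\in\mathcal C_m$, and $\min_{m\in\mathcal D}\|\gamma_m^*\|_2/(\sqrt L\lambda_2+\delta_m)\to\infty$.
3. For each fixed $C_1$, all large $n$ and all $m$, $\|Z\Delta\|_n^2\ge\|\Delta\|_2^2/M$ whenever $\|\Delta\|_1\le C_1\sqrt{\bar s}\,\|\Delta\|_2$.

**Theorem 3.** *Assume the conditions of Theorem 2(a) and (C7). There is a constant $C$ such that, with probability tending to one, the iterate $\theta^{(l)}$ of (3) is an oracle estimator for all GEs and all $l\ge C\ln\bar s$.*

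Under (C7), the threshold for local optimality is therefore also the threshold for the computed solution. The proof adapts the multi-stage argument of [15, 20] to the unsmoothed loss with a network penalty.

## 4. Examples

In Examples 1 and 2, we assume the regularity conditions of both parts of Theorem 2, with $q=\lceil\ln(pP)\rceil$, together with the following.

- $k\to\infty$ and $L\le k$, so that $\lambda_U\sim\sqrt{2\ln(kp)/n}$.
- The intercepts are nonzero, and each GE has at least $k/2$ null *trans*-acting CNVs.
- $\lambda_2/\lambda_U\to\infty$ and $\max_m\|h\|_\infty=o(\lambda)$.
- For a correlation matrix $\Sigma$, $\sigma(v)^2\sim v^\top\Sigma v$ uniformly over patterns on at most $q$ null *trans*-acting CNVs.

Across components of the null network, $\Omega$ is additive and $\sigma$ is subadditive. Hence $\Phi_n$ is attained within one component. By (A.1) below, spline patterns and patterns with $|v|>q$ have $\Omega/\sigma\gg\lambda_U$, so they can be ignored.

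**Example 1 (blocks).** Let the null *trans*-acting CNVs form complete blocks of size $k_0\le q$, with edge weight $a>0$ and correlation $\rho\in[0,1)$ within blocks. Among patterns of size $l$ in a block, equal signs give the smallest ratio, which is asymptotically

$$\{\lambda_1+a\lambda_3(k_0-l)\}\sqrt{l/\{1+(l-1)\rho\}}.$$

This expression is log-concave in $l$, so its minimum is at $l=1$ or $l=k_0$. By Corollary 1, the oracle property holds or fails according as

$$\frac1{\lambda_U}\min\Big\{\lambda_1+(k_0-1)a\lambda_3,\ \ \lambda_1\sqrt{\frac{k_0}{1+(k_0-1)\rho}}\Big\}$$

has lower limit above one or upper limit below one. The simulation in [18] uses $k_0=5$ and $\rho=0.1,0.5,0.9$. For these values, the network can lower the critical $\lambda_1$ to $0.53$, $0.77$ and $0.96$ times $\lambda_U$, and no further.

**Example 2 (cycles).** Let the null *trans*-acting CNVs form cycles longer than $q$, with unit weights and $\Sigma$ the identity. Suppose that $\lambda_3/\lambda_1\to\infty$. A pattern of size $l\le q$ has $\Omega\ge\lambda_1l+2\lambda_3$, so its ratio is asymptotically at least $\sqrt{8\lambda_1\lambda_3}$. If $4n\lambda_1\lambda_3\le\ln(kp)$, arcs of length $\lceil2\lambda_3/\lambda_1\rceil=o(q)$ attain this value and provide $(pP)^{1-o(1)}$ disjoint patterns. The threshold is thus

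$$4n\lambda_1\lambda_3=\ln(kp).$$

In particular, the oracle property can fail even though the single-CNV margin $\lambda_1+2\lambda_3$ is much larger than $\lambda_U$.

**Example 3 (weak signals).** Let $p=k\ge n$ be polynomial in $n$, let $\mathcal D=\emptyset$, and let the errors be independent standard Cauchy variables. The CNV entries are i.i.d., bounded, centered and of unit variance. The basis is the empirically centered version of a fixed bounded spline basis with nonsingular covariance. The network consists of complete blocks of size $k_0\asymp\ln k$, $k_0\le q=\lceil\ln(pP)\rceil$, with unit weights.

Let $\omega_n\to\infty$ arbitrarily slowly, with $\omega_n\le\ln n$. Take $\lambda_1=\lambda_3=\omega_n/\sqrt n$, $\lambda_2=\lambda_1\ln n$, $\kappa_n=\ln n$ and $\zeta=8M^2$. Each GE has intercept one. It depends on the *trans*-acting CNVs of one unknown block, through a common coefficient of magnitude at least $3\zeta\lambda_1$.

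By Hoeffding's inequality, with probability tending to one, all Gram entries are within $O(\sqrt{\ln n/n})$ of their limits. The quantities $d$, $q$, $\bar s$, $K$ and $\sqrt n\|\Gamma_j\|_1$ are then bounded by powers of $\ln n$. This verifies (C2), (C6) and parts 1 and 3 of (C7). Moreover, $\tau=0$, $h=0$ and $\delta=O(\sqrt{\ln n/n})$. Taking $I$ to be the relevant block gives $\omega(I)\ge k_0-2$ and $\delta_{mj}=O(n^{-1/2})$ on that block, so the signal conditions hold. The calculation in Example 1 gives $\Phi_n/\lambda_U\to\infty$.

By Theorem 3, the MM algorithm selects all effects exactly at signal level $\omega_n/\sqrt n$. This removes the factor $\sqrt{\ln k}$ required in [4, 15], for signals that follow the network.

## 5. Discussion

We have determined when the oracle estimator is a local minimizer of the robust network-based objective function, and given conditions under which the MM algorithm finds it. The network acts through the ratios $\Omega(v)/\sigma(v)$ of signed sets of CNVs, and through the number of disjoint sets with a small ratio. Single-CNV margins do not determine the answer.

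The results have limits. They do not cover the critical case $c_n^*\to1$, tunings with bounded $n\lambda^2$, or global minimizers. The converse needs independence across GEs, although Theorems 2(a) and 3 allow any dependence across GEs. The growth restrictions in (C6) and (C7) are not claimed to be optimal. Theorem 3 concerns exact solutions of (3), which coordinate descent need not produce.

## Appendix: Proofs

The letter $C$ denotes constants that do not depend on $n$ or $m$. We take $n$ large, and "w.h.p." means with probability tending to one. Besides the Hoeffding, Bernstein, symmetrization and contraction inequalities, we use the following results.

**(T1)** [6, Theorem 1.4]. Let $\chi_e$ be independent random variables with finite support, and let $u_e$ be vectors. Some outcome satisfies, in operator norm,
$$\Big\|\sum(\chi_e-E\chi_e)u_eu_e^\top\Big\|\le4\Big\|\sum\operatorname{Var}(\chi_e)(u_eu_e^\top)^2\Big\|^{1/2}.$$

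**(T2)** [7, Lemma 8.1]. Let $\xi$ be a vector of independent symmetric signs, let $\|w\|_2=1$, and let $\beta>0$. If $x$ is large enough and $x\|w\|_\infty$ is small enough, both depending only on $\beta$, then $\Pr(w^\top\xi>x)\ge e^{-(1+\beta)x^2/2}$.

**(T3)** [14, Theorem 6.6]. A convex 1-Lipschitz function of $\xi$ differs from its median by at least $x$ with probability at most $4e^{-x^2/16}$.

**(T4)** [5]. Let $V$ be the supremum of the absolute centered averages of $n$ independent terms over a separable class. If the terms are bounded by $b$ and have average variance at most $v$, then $V\le C(EV+\sqrt{vx/n}+bx/n)$ with probability at least $1-e^{-x}$.

Put $\varrho=n\lambda^2$ and $\Lambda=M^3$. Since $Wv$ is a $G$-weighted projection residual, (C2) and (C3) give $\sigma(v)^2\le\Lambda\|v\|_2^2$ when $v$ has at most $q$ nonzero entries. Splitting a pattern into pieces of size at most $q$ gives

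$$\sigma(v)^2\le\frac{4\Lambda|v|^2}{\min(|v|,q)},\qquad\frac{n\Omega(v)^2}{\sigma(v)^2}\ge\frac{\varrho\min(|v|,q)}{4\Lambda}.\tag{A.1}$$

### A.1. Proof of Theorem 1

Let $\Delta$ be supported on $\mathcal S$ with $\|\Delta\|_2\le\delta_m$, and put $t_i(\Delta)=z_i^\top\Delta-r_i$. Then

$$\max_i|t_i(\Delta)|\le C\sqrt d\,\delta=o(1),\qquad\|t(\Delta)\|_n\le C\delta.\tag{A.2}$$

For $|t|\le1/M$, (C3) gives $t^2/M\le E(|\varepsilon_i-t|-|\varepsilon_i|)\le Mt^2$. Hence $R(\Delta)=Q(\theta^*+\Delta)-Q(\theta^*)$ satisfies
$$ER(\Delta)\ge\|\Delta\|_2^2/(2M^2)-2M\|r\|_n^2.$$

By Hoeffding's inequality and (C2), $R-ER$ has sub-Gaussian increments with parameter $C\|\Delta-\Delta'\|_2/\sqrt n$. The tail form of Dudley's inequality [16, Theorem 8.1.6] gives
$$\sup|R-ER|\le C\delta_m\sqrt{(|\mathcal S|+\ln p+\kappa_n)/n}$$
with probability at least $1-2e^{-\kappa_n}/p$.

Let $T_0(\Delta)=\sum_{e\text{ tied}}|a_e||D_e^\top\Delta|$. By convexity, the network penalty increases by at least $\lambda_3\{\tau^\top\Delta+T_0(\Delta)\}$. Therefore

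$$F_0(\theta^*+\Delta)-F_0(\theta^*)\ge\frac{\|\Delta\|_2^2}{2M^2}+\lambda_3T_0(\Delta)-\frac{C\delta_m^2}{C_0},$$

where $C$ depends only on $M$. For $C_0>2M^2C$, the right side is positive when $\|\Delta\|_2=\delta_m$. By convexity, every minimizer lies inside the ball, and it satisfies $\lambda_3T_0(\Delta)\le\delta_m^2$.

Put $x_j=\operatorname{sgn}(\alpha_j^*)\Delta_j$. A tied edge $\{j,t\}$ has $|D_e^\top\Delta|=|x_j-x_t|$. Integrating over the level sets of $x$ in $I$ gives $\omega(I)(\max_Ix-\min_Ix)\le T_0(\Delta)$. The mean of $x$ over $I$ has magnitude at most $\delta_m/\sqrt{|I|}$. This proves the coordinate bound, and a union bound over $m$ completes the proof. ∎

### A.2. Reduction to a linear score

Let $\Omega^\circ(x)=\sup_{v\neq0}x^\top v/\Omega(v)$. This supremum is attained at a pattern, by the usual level-set argument [2]. Indeed, the map $x\mapsto\operatorname{sgn}(x)\mathbf 1(|x|>u)$ is odd and nondecreasing. Applying it to each coordinate of $v$ gives vectors $v^{(u)}$ with $v=\int_0^\infty v^{(u)}du$ and $\Omega(v)=\int_0^\infty\Omega(v^{(u)})\,du$.

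A *certificate* for an oracle estimator is a choice of subgradients $\psi_i$ of $|\cdot|$ at $y_i-z_i^\top\tilde\theta$, and $\varsigma_e$ of $|\cdot|$ at $D_e^\top\tilde\theta$, such that

$$\Xi=Z^\top\psi/n-\lambda_3\sum_{e\not\subseteq\mathcal N}|a_e|\varsigma_eD_e$$

vanishes on $\mathcal S$. Certificates exist by the optimality conditions.

The variables $\xi_i^m=\operatorname{sgn}(\varepsilon_i^m)$ are symmetric signs. Define

$$Y(v)=\xi^\top Wv/n,\qquad\hat c_m=\max_{\text{patterns }v}\frac{Y(v)+h^\top v}{\Omega(v)},\qquad\hat c=\max_m\hat c_m.$$

**Lemma 1.** *Under the conditions of Theorem 1, (C5) and (C6), w.h.p. $\Omega^\circ(\Xi_{\mathcal N})=\hat c_m+o(1)$, uniformly over GEs, oracle estimators and certificates.*

*Proof.* Take an $n^{-2}$-net of the ball in Section A.1, with at most $(3n^2)^d$ points. Fix a net point $\Delta'$ and $j\in\mathcal N$, and write $t_i=t_i(\Delta')$.

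The independent variables $W_{ij}\{\operatorname{sgn}(\varepsilon_i-t_i)-\xi_i\}$ are bounded by $2K$. By (A.2), their variances sum to at most $C\sum_iW_{ij}^2|t_i|\le CnK\delta$. Their means are $-2W_{ij}g_{i,m}(0)t_i+O(Kt_i^2)$. Since $W_j^\top GZ_{\mathcal S}=0$, these means average to $2W_j^\top Gr/n+O(K\delta^2)$. Also, the number of $i$ with $|\varepsilon_i-t_i|\le1/n$ has mean at most $2M$.

Apply Bernstein's inequality and a union bound over $m$, $j$ and the net. W.h.p., all the averages are within $C(\sqrt{K\delta\ell/n}+K\ell/n)$ of their means, and all the counts are at most $C\ell$.

On the event of Theorem 1, choose $\Delta'$ nearest to $\tilde\theta-\theta^*$. Each oracle residual is then within $1/n$ of $\varepsilon_i-t_i$. So $\psi_i=\operatorname{sgn}(\varepsilon_i-t_i)$ for all but $C\ell$ indices, and (C6) gives

$$W_j^\top\psi/n=W_j^\top\xi/n+2W_j^\top Gr/n+o(\lambda).$$

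By Theorem 1 and (C5), $\varsigma_e=\operatorname{sgn}(D_e^\top\theta^*)$ unless $e\in\mathcal E_m$. Since $\Xi_j=\Xi_j-\Gamma_j^\top\Xi$, the second part of (C6) yields $\Xi_j=W_j^\top\xi/n+h_j+o(\lambda)$, uniformly. The claim follows from $\Omega^\circ(x)\le\|x\|_\infty/\lambda$. ∎

### A.3. Decomposition of patterns

Let $\mathcal V=\mathcal N\times\{-1,1\}$, and identify a pattern $v$ with the set $A(v)=\{(j,v_j):v_j\ne0\}$.

**Lemma 2.** *Let $0<\eta\le1/2$ and $C_\eta=1+128/\eta^2$. There is a graph $H$ with degrees at most three and at most $2C_\eta P$ vertices, whose vertex set contains $\mathcal V$, with the following property. Call a pattern $v$ cohesive if $A(v)=\mathcal V\cap A^+$ for a connected vertex set $A^+$ of $H$ with $|A^+|\le C_\eta\Omega(v)/\lambda$. Then every pattern $v$ is a sum of cohesive patterns $v^i$ with*

$$\sum_i\Omega(v^i)\le\frac{1+\eta}{1-\eta}\,\Omega(v).$$

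*Proof.* For each edge $\{j,t\}\subseteq\mathcal N$ and each sign $x$, join $(j,x)$ to $(t,\operatorname{sgn}(a_{jt})x)$ with weight $\lambda_3|a_{jt}|$. Discard edges of weight zero. In this proof, $e$ ranges over these new edges, with weights $w_e$ and incidence vectors $\nabla_e$. Let

$$\mathcal L=\operatorname{diag}(\mu_j)_{(j,x)\in\mathcal V}+\sum_ew_e\nabla_e\nabla_e^\top .$$

For $x,x'\in\{-1,0,1\}$, we have $|x-x'|=|\mathbf 1(x=1)-\mathbf 1(x'=1)|+|\mathbf 1(x=-1)-\mathbf 1(x'=-1)|$. It follows that $\mathbf 1_{A(v)}^\top\mathcal L\mathbf 1_{A(v)}=\Omega(v)$.

Put $u_e=\sqrt{w_e}\,\mathcal L^{-1/2}\nabla_e$ and $l_e=\|u_e\|_2^2$. Then $\|\sum u_eu_e^\top\|\le1$ and $l_e\le2w_e/\lambda$. We sample edges by effective resistance, as in [13]. With $\eta_0=\eta^2/16$ and $p_e=\min(1,l_e/\eta_0)$, let $\chi_e$ equal $1/p_e$ with probability $p_e$ and zero otherwise, independently.

Since $\operatorname{Var}(\chi_e)l_e\le\eta_0$, (T1) gives an outcome with $\|\sum(\chi_e-1)u_eu_e^\top\|\le\eta$. Let $\mathcal L'$ be $\mathcal L$ with the weights $\chi_ew_e$. Then

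$$(1-\eta)\mathcal L\preceq\mathcal L'\preceq(1+\eta)\mathcal L.\tag{A.3}$$

Call $e$ *retained* if $\chi_e>0$. A retained edge has $\chi_el_e\ge\eta_0$, and hence $\chi_ew_e\ge\eta_0\lambda/2$. Two counts follow.

- For any $A\subseteq\mathcal V$, the matrix $\sum_{e\subseteq A}\chi_eu_eu_e^\top$ has rank at most $|A|$ and norm at most two. Taking its trace shows that at most $2|A|/\eta_0$ retained edges lie inside $A$.
- By (A.3), the retained edges leaving $A(v)$ have total new weight at most $2\Omega(v)$. There are thus at most $4\Omega(v)/(\eta_0\lambda)$ of them.

To build $H$, attach to each vertex of $\mathcal V$ a path with one new vertex for each retained edge at that vertex. For each retained edge, join its two new vertices. All degrees are at most three, and the first count bounds the number of vertices.

Suppose that $A(v)$ is connected by retained edges. Let $A^+$ consist of $A(v)$ and its attached paths. This set is connected in $H$, and

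$$|A^+|\le|v|+4|v|/\eta_0+4\Omega(v)/(\eta_0\lambda)\le C_\eta\Omega(v)/\lambda .$$

So $v$ is cohesive. For a general $v$, split $A(v)$ into its components under the retained edges. The quadratic form of $\mathcal L'$ is additive over these components, and (A.3) gives the stated inequality. ∎

### A.4. The threshold for the linear score

**Lemma 3.** *Assume the conditions of Theorem 1, (C4) and (C6), and fix $c>0$.*

*(a) If $\Pi(c)<1$ for large $n$, then w.h.p. $\hat c\le c'$, for every fixed $c'>c$.*

*(b) If $\Pi(c)\ge1$ for large $n$, and the two additional assumptions of Theorem 2(b) hold, then w.h.p. $\hat c\ge c'$, for every fixed $c'<c$.*

*Proof of (a).* Fix $\eta\in(0,1/2]$ and apply Lemma 2. Since $\Pi(c)<1$, every pattern has $h^\top v<c\,\Omega(v)$. For $c_1\ge c$, Hoeffding's inequality gives $\Pr\{Y(v)+h^\top v>c_1\Omega(v)\}\le\pi(v;c_1)$. Expanding the square gives

$$\pi(v;c_1+\eta)\le\pi(v;c_1)\exp\{-\eta^2n\Omega(v)^2/(2\sigma(v)^2)\}.\tag{A.4}$$

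We show that w.h.p., for all $m$ and all cohesive $v$,

$$Y(v)+h^\top v\le(c+2\eta)\Omega(v).\tag{A.5}$$

Lemma 2 then gives $\hat c\le(c+2\eta)(1+\eta)/(1-\eta)$. This proves (a), because $\eta$ is arbitrary.

*Cohesive patterns with $\Omega(v)\ge q\lambda$.* Call a pattern $v'$ *short* if $A(v')$ lies on a walk in $H$ with at most $q$ vertices. There are at most $2C_\eta P6^q$ short patterns, and each has $\sigma(v')^2\le\Lambda q$. The probability that some short pattern of some GE has $Y(v')>\eta q\lambda/(3C_\eta)$ is at most

$$2C_\eta pP\,6^q\exp\{-\eta^2q\varrho/(18C_\eta^2\Lambda)\}.$$

This tends to zero by (C4).

Traverse a spanning tree of $A^+$ by a walk with at most $2|A^+|$ vertices. Cut the walk into segments of at most $q$ vertices, and assign each element of $A(v)$ to the first segment that visits it. This writes $v$ as a sum of at most $2|A^+|/q+1\le3C_\eta\Omega(v)/(q\lambda)$ short patterns. Hence w.h.p. $Y(v)\le\eta\Omega(v)$ for all such $v$, and (A.5) follows for them.

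*Cohesive patterns with $\Omega(v)<q\lambda$.* These have $|v|<q$. Among patterns of size at most $q$, choose $v_1,v_2,\ldots$ in turn, each maximizing $\pi(\cdot\,;c+\eta)$ subject to having support disjoint from the earlier ones. Stop when the supports cover $\mathcal N$.

Assign $v$ to the first $v_i$ whose support it meets. Then $\pi(v;c+\eta)\le\pi(v_i;c+\eta)$. Moreover,
$$n\Omega(v)^2/\sigma(v)^2\ge n\lambda\Omega(v)/\Lambda\ge\varrho|A^+|/(\Lambda C_\eta).$$

The set $A^+$ determines $v$ and contains one of the $2|v_i|$ vertices of $\mathcal V$ over the support of $v_i$. By tree traversal, at most $9^l$ connected sets of size $l$ contain a given vertex of $H$. By (A.4), the sum of $\pi(v;c+2\eta)$ over the patterns assigned to $v_i$ is at most

$$2|v_i|\,\pi(v_i;c+\eta)\sum_{l\ge1}9^l\exp\{-\eta^2\varrho l/(2\Lambda C_\eta)\}.$$

The series is $o(1)$. By (A.1) and (A.4), $|v_i|\pi(v_i;c+\eta)\le\pi(v_i;c)$ for large $n$. Since the $v_i$ form a packing, summing over $i$ and $m$ bounds the probability that (A.5) fails for these patterns by $o(1)\Pi(c)=o(1)$.

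*Proof of (b).* Fix $0<\eta<c/2$. We show that w.h.p. $\hat c\ge c-2\eta$. By passing to subsequences, it suffices to consider two cases.

In the first case, some pattern of some GE has $h^\top v\ge(c-\eta)\Omega(v)$. By (A.1) and Chebyshev's inequality, w.h.p. $|Y(v)|\le\eta\Omega(v)$, and the claim follows.

In the second case, $|h^\top v|<(c-\eta)\Omega(v)$ for all patterns. Put $t(v)=\sqrt n\{c\,\Omega(v)-h^\top v\}/\sigma(v)$, so that $\pi(v;c)=e^{-t(v)^2/2}$. By (A.1),

$$t(v)^2\ge\eta^2\varrho\min(|v|,q)/(4\Lambda).\tag{A.6}$$

As in lower bounds for scan statistics [1], we use many disjoint sets. Here their scores are correlated, so we first extract a nearly orthogonal family. Fix $\beta>0$ with $18c\sqrt\beta\le\eta$, and an integer $N_0\ge\Lambda M/\beta^2$.

Take packings that attain $\Pi(c)$. They contain at most $pP$ patterns in total. By (A.6) and (C4), those with $|v|>q/N_0$ contribute $o(1)$ to $\Pi(c)$. Discard them. The others contribute at least $1/2$, and their smallest $t(v)$ tends to infinity.

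Since $\sum u^{-2}$ converges, there is an integer $u=u_n\to\infty$ such that at least $u^{-2}e^{u^2/2}$ of the remaining patterns satisfy $u\le t(v)<u+1$. Keep only these. Then $u^2\le C\ln(pP)$, and $|v|\le Cu^2/\varrho$ by (A.6).

Regard $w_v=Wv/\|Wv\|_2$ as a vector in the block of $\mathbb R^{np}$ that belongs to its GE. Let $\xi$ now collect all $np$ independent signs. The lower eigenvalue bound gives $\sigma(v)^2\ge|v|/M$. By (C6),

$$u\|w_v\|_\infty\le uK\sqrt{M|v|/n}\le CK\ell/(n\lambda)\to0 .$$

Suppose that some $w_v$ had inner product above $\beta$ with $N_0$ others, say $w_{v_1},\ldots,w_{v_{N_0}}$. These belong to the same GE and have disjoint supports of total size at most $q$. So

$$N_0\beta<\Big\|W\sum_lv_l/\sigma(v_l)\Big\|_n\le\sqrt{\Lambda MN_0},$$

which contradicts the choice of $N_0$. We can therefore keep $N\ge u^{-2}e^{u^2/2}/N_0$ patterns whose vectors have pairwise inner products at most $\beta$.

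Let $x=(1-\beta)u$, and let $U$ count the kept patterns with $w_v^\top\xi>x$. By (T2), $EU\ge Ne^{-(1+\beta)x^2/2}\ge1$. Hoeffding's inequality applied to $(w_v+w_{v'})^\top\xi$ gives $EU^2\le EU+N^2e^{-x^2/(1+\beta)}$. Hence

$$\Pr\Big(\max_vw_v^\top\xi>x\Big)\ge\frac{(EU)^2}{EU^2}\ge\frac12e^{-2\beta u^2}.$$

The maximum is a convex 1-Lipschitz function of $\xi$. By (T3) and the last display, its median is at least $x-6\sqrt\beta\,u$. By (T3) again, w.h.p. the maximum is at least $x-7\sqrt\beta\,u\ge(1-9\sqrt\beta)(u+1)$.

Since $Y(v)=\sigma(v)w_v^\top\xi/\sqrt n$, the maximizing pattern has $Y(v)\ge(1-9\sqrt\beta)\{c\,\Omega(v)-h^\top v\}$. As $c\,\Omega(v)-h^\top v\le2c\,\Omega(v)$, we obtain $\hat c\ge c-18c\sqrt\beta\ge c-\eta$. ∎

### A.5. Proofs of Theorem 2 and Corollary 1

By Theorem 1 and (C5), w.h.p. $|\tilde\alpha_j|>\zeta\lambda_1$ on $\mathcal C_m$, and $\|\tilde\gamma_m\|_1>\zeta\lambda_2$ for $m\in\mathcal D$. All relevant effects are then selected, and their MCP terms are constant near $\tilde\theta$.

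*Part (a).* There is a fixed $c<1$ with $\Pi(c)<1$ for large $n$. By Lemmas 1 and 3, there is a fixed $\eta\in(0,1/2)$ such that w.h.p. all certificates satisfy $\Omega^\circ(\Xi_{\mathcal N})\le1-2\eta$. Define

$$\mathcal B(\Delta)=Q(\tilde\theta+\Delta)-Q(\tilde\theta)+\psi^\top Z\Delta/n\ge0.$$

For every $\Delta\in\mathbb R^P$, the subgradient inequality gives

$$\begin{aligned}F_0(\tilde\theta+\Delta)-F_0(\tilde\theta)&\ge\mathcal B(\Delta)-\Xi^\top\Delta+\lambda_3\sum_{e\subseteq\mathcal N}|a_e||D_e^\top\Delta|\\&\ge\mathcal B(\Delta)-(1-2\eta)\sum_{j\in\mathcal N}\mu_j|\Delta_j|.\end{aligned}\tag{A.7}$$

Since $\phi(x;\mu,\zeta)\ge\mu|x|-x^2/(2\zeta)$, it follows that $F(\tilde\theta+\Delta)\ge F(\tilde\theta)$ for all small $\Delta$.

*Part (b).* Suppose that $\tilde\theta$ is a local minimizer. As $\phi(x;\mu,\zeta)\le\mu|x|$, it minimizes the convex function $F_0(\theta)+\sum_{\mathcal N}\mu_j|\theta_j|$ for every $m$. The same holds if $\tilde\theta$ is a fixed point of (3).

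The optimality conditions then give, for every $m$, a certificate with $\Xi_{\mathcal N}\in\partial\Omega(0)$, that is, with $\Omega^\circ(\Xi_{\mathcal N})\le1$. On the event of Lemma 1, this forces $\hat c\le1+o(1)$. But $\Pi(c)\ge1$ for a fixed $c>1$ and large $n$. By Lemma 3(b), this has probability tending to zero. ∎

*Corollary 1.* Here $|h^\top v|=o\{\Omega(v)\}$ uniformly, and the packings contain at most $pP$ patterns in total. If $\Phi_n\ge(1+\eta)\lambda_U$, then
$$\Pi(c)\le(pP)^{1-c^2(1+\eta)^2+o(1)}<1$$
for fixed $c>1/(1+\eta)$. Under the converse assumption,
$$\Pi(c)\ge(pP)^{1-c^2(1-\eta)^2-o(1)}\ge1$$
for fixed $c<1/(1-\eta)$. ∎

### A.6. Proof of Theorem 3

Fix an oracle estimator and a certificate satisfying (A.7). By (C7), $\lambda=\lambda_1$ and $d\le\bar s$ for large $n$. Define

$$\mathcal K=\{\Delta:\|\Delta\|_1\le(3/\eta)\sqrt{\bar s}\,\|\Delta\|_2\},\qquad x_0=\eta\lambda_1/\sqrt M,\qquad x_1=6M^{3/2}\sqrt{\bar s}\,\lambda_1.$$

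*Step 1: curvature.* We show that w.h.p., for all $m$ and all $\Delta\in\mathcal K$ with $\|Z\Delta\|_n\ge x_0$,

$$\mathcal B(\Delta)\ge\|Z\Delta\|_n\min(\|Z\Delta\|_n,x_1)/(4M).\tag{A.8}$$

Fix $x\in[x_0,x_1]$, and consider $\Delta\in\mathcal K$ with $\|Z\Delta\|_n=x$. By (C1) and (C7), $\|\Delta\|_1\le C\sqrt{\bar s}\,x$ and $\max_i|z_i^\top\Delta|\le\bar x$, where $\bar x=C\sqrt{\bar s}\,x=o(1)$.

For a point $\Delta'$ of the net in Lemma 1, put $e_i=\varepsilon_i-t_i(\Delta')$ and

$$\varphi_i(t)=2\{t\operatorname{sgn}(e_i)-|e_i|-1/n\}_+\,\mathbf 1(1/n<|e_i|\le\bar x).$$

For $e\ne0$, we have $|e-t|-|e|+t\operatorname{sgn}(e)=2\{t\operatorname{sgn}(e)-|e|\}_+$. Every summand of $\mathcal B$ is nonnegative. So the net point nearest to $\tilde\theta-\theta^*$ satisfies $\mathcal B(\Delta)\ge n^{-1}\sum_i\varphi_i(z_i^\top\Delta)$.

For a fixed net point, (C3) gives $E\varphi_i(t)\ge(|t|-2/n)_+^2/M$ when $|t|\le\bar x$. The average therefore has mean at least $(x-2/n)^2/M$. Its terms are bounded by $2\bar x$ and have average variance at most $C\bar xx^2$.

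Each $\varphi_i$ is 2-Lipschitz and vanishes at zero. Symmetrize with independent signs $\xi_i'$ and apply contraction conditionally on the errors. This bounds the expected uniform deviation by

$$C\sqrt{\bar s}\,x\,E\max_j\Big|\frac1n\sum_i\xi_i'\mathbf 1(|e_i|\le\bar x)Z_{ij}\Big|\le C\sqrt{\bar s}\,x\Big(\sqrt{\frac{\bar x\ln P}n}+\frac{\sqrt L\ln P}n\Big),$$

where the last step is Bernstein's maximal inequality.

Now apply (T4), with a union bound over $m$, the net, and the $O(\ln n)$ radii $x=2^ix_0\le x_1$. This adds $C(x\sqrt{\bar x\ell/n}+\bar x\ell/n)$ to the deviation. Since $\ell\le\bar s\ln(npP)$, the total deviation is at most $Cx^2(\sqrt{\iota_n}+\iota_n)$, where $\iota_n=\bar s^{3/2}\ln(npP)/(n\lambda_1)\to0$.

Thus $\mathcal B(\Delta)\ge x^2/(2M)$ at each of these radii. As $\mathcal B$ is convex and $\mathcal B(0)=0$, (A.8) follows.

*Step 2: one iteration.* For the weights $w$ in (3), define $b_j=w_j$ on $\mathcal S$ and $b_j=\{(1-\eta)\mu_j-w_j\}_+$ on $\mathcal N$. Let $\tilde\theta+\Delta$ be the next iterate. Comparing its objective value with that of $\tilde\theta$ and using (A.7) gives

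$$\mathcal B(\Delta)+\eta\sum_{j\in\mathcal N}\mu_j|\Delta_j|\le\|b\|_2\|\Delta\|_2.\tag{A.9}$$

Initially, $\|b\|_2=R_m$, where $R_m^2=s_m\lambda_1^2+L\lambda_2^2\mathbf 1(m\in\mathcal D)\le2\bar s\lambda_1^2$. Whenever $\|b\|_2\le R_m$, (A.9) and $d\le\bar s$ imply $\Delta\in\mathcal K$. Since $4M^{3/2}R_m<x_1$, (A.8), (A.9) and (C7) then give

$$\|\Delta\|_2\le\max(\eta\lambda_1,\,4M^2\|b\|_2).\tag{A.10}$$

*Step 3: contraction.* Let $b'$ be computed from the next weights. On $\mathcal C_m$, Theorem 1 and (C7) give $|\tilde\alpha_j|\ge2\zeta\lambda_1$. Hence every linear coordinate satisfies

$$b_j'\le(|\Delta_j|/\zeta-\eta\lambda_1)_+ .$$

The spline coordinates have $b_j'=0$, for the following reasons.

- If $m\in\mathcal D$, then (A.10) gives $\|\Delta\|_2\le C\sqrt L\lambda_2$. The new iterate has $\|\gamma\|_1\ge\|\gamma_m^*\|_2-\delta_m-\|\Delta\|_2>\zeta\lambda_2$.
- If $m\notin\mathcal D$, then (A.9) and (A.10) give $\eta\lambda_2\|\gamma\|_1\le Cs\lambda_1^2=o(\lambda_2^2)$. So $\|\gamma\|_1\le\eta\zeta\lambda_2$.

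Since $\zeta\ge8M^2$, (A.10) now yields $\|b'\|_2\le\|b\|_2/2$. It also yields $b'=0$ once $\|b\|_2\le2\eta\lambda_1$. Therefore $b$ vanishes after $O(\ln\bar s)$ iterations and remains zero.

When $b=0$, (A.9) gives $\Delta_{\mathcal N}=0$, and the weights vanish on $\mathcal S$. The iterate then minimizes $F_0$ over vectors supported on $\mathcal S$, so it is an oracle estimator. ∎
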